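# Service Function Chaining with Doubly Logarithmic Switch Memory in Networks without Large Pockets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gushchin, Walid and Tang showed that randomized rounding of a fractional service chain routing exceeds switch memory by a factor of at most $1+\epsilon$ when every switch can hold on the order of $\log n/\epsilon^2$ paths. We allow the rounding to alter a path between consecutive middleboxes. For networks with two-way links, we then replace $\log n$ by $\log N+\log\log n$. Here $N$ bounds the size of a pocket, that is, the smaller side of a cut with polylogarithmically many links. This form of the result assumes polynomially many input paths, and polylogarithmic degrees, chain lengths and $1/\epsilon$. On grids and tori, memory for $O(\log\log n/\epsilon^2)$ paths therefore suffices, however long the paths are. The algorithm runs in expected polynomial time, and its memory bound always holds. For fixed $\epsilon<1$, the dependence on $N$ is optimal among routings that serve every commodity.**

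## I. Introduction

In a software defined network, a flow with a service function chain must pass through prescribed types of middleboxes in a prescribed order. Each visit of its path to a switch occupies a forwarding rule, and a switch $v$ has room for only $b(v)$ rules.

Gushchin, Walid and Tang [1] solve a linear relaxation of this routing problem and keep each path independently, with probability equal to its fractional value. Their main theorem says that, with probability at least $1-1/n$, no memory capacity is exceeded by a factor of more than $1+\epsilon$, provided that

$$b(v)\ge \bar v\,(4+2\epsilon)\log n/\epsilon^2 .\tag{1}$$

Here $n$ is the number of nodes and $\bar v$ is the largest number of visits of one path to $v$. Their second theorem meets the link and middlebox capacities by scaling the flow down by $\Theta(\log n)$.

The local lemma replaces $\log n$ in (1) by the logarithm of the path length [4], [5]. This gains nothing when paths are polynomially long, as in a grid. In fact, on a grid, a method that serves every commodity and only selects among the given paths cannot avoid $\log n$ (Section IV).

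Our goal is to find what replaces $\log n$ when paths may also be altered between consecutive middleboxes. Under the assumptions in the abstract, put $\lambda=\Theta(\log N+\log\log n)$. Our algorithm has the following properties.

- Every switch receives at most $(1+\epsilon)b(v)+O(\bar v\lambda/\ln(1+\epsilon))$ rules (Theorem 1). Each commodity keeps its fractional number of paths, rounded up or down.
- If $N$ is polylogarithmic, the threshold (1) becomes $O(\bar v\log\log n/\epsilon^2)$ for $\epsilon\le1$. For arbitrary capacities $b(v)\ge\bar v$, the violation factor is then $O(\log\log n/\log\log\log n)$ (Corollary 1).
- Similar bounds hold for links and middleboxes (Theorem 2). They require symmetric link capacities, demands no larger than any capacity, and a polylogarithmic ratio between demands.
- Memory $\Omega(\log N)$ is necessary for serving all commodities with a fixed violation factor below two (Theorem 3).

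Theorem 1 itself applies to every directed network, with a more general value of $\lambda$. Its constants are very large, so the improvement is asymptotic.

Section II gives the model. Section III presents and analyzes the algorithm, and Section IV proves the lower bounds. Section V discusses earlier work, and Section VI concludes.

## II. Problem Formulation

### A. Network Resources and Commodities

We use the model of [1]. The network is a directed graph on $n$ nodes, each a switch or a middlebox. Switches have memory $b(v)$, links have capacity $c(e)$, and middleboxes have capacity $g(m)$.

Commodity $a_i$ has demand $d_i$. An admissible path for it is a walk from its source to its destination that visits the required middleboxes in order. We are given a set $\mathcal P$ of admissible paths, none of which repeats a directed link or a middlebox.

A path $p$ visits switch $v$ exactly $v(p)$ times, and $\bar v=\max\{1,\max_p v(p)\}$. We assume $b(v)\ge\bar v$; a path with $v(p)>b(v)$ could never be installed. For $p\in a_i$, let $c(p)$ be the minimum of $d_i$ and the link and middlebox capacities on $p$. The relaxation of [1] maximizes $D$ over $x\in[0,1]^{\mathcal P}$ subject to

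$$\begin{aligned}&\sum_p x(p)v(p)\le b(v),&&\sum_{p\ni e}x(p)c(p)\le c(e),\\&\sum_{p\ni m}x(p)c(p)\le g(m),&&\sum_{p\in a_i}x(p)c(p)\ge Dd_i .\end{aligned}\tag{2}$$

Write $X_i=\sum_{p\in a_i}x(p)$.

### B. Frames, Pockets and Reroutings

A link between switches is *two-way* if the opposite link also exists. A *frame* is any undirected graph on the switches whose edges are two-way links. Let $\Delta\ge1$ bound its degrees, and call its components *regions*. In the main case, all links between switches are two-way and the frame is connected.

Delete from a path its middlebox visits, its links that are not two-way, and its links between different regions. The remaining maximal subwalks are its *legs*. A leg may be a single switch. Let $\nu$ be the largest number of legs plus middlebox visits of a path in $\mathcal P$. In the main case, $\nu\le2k+1$ if paths visit at most $k$ middleboxes.

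A *rerouting* of $p$ replaces each leg by a simple path with the same ends, along two-way links of the same region. It visits the same middleboxes in the same order, but need not belong to $\mathcal P$. Two of its legs may share a link, an extension of the model already noted in [1]. All loads are counted with multiplicity.

Fix $0<\epsilon\le\ln n$ and $\gamma\ge1$. We take $\gamma=1$ except in Theorem 2. For a large absolute constant $c_0$, put

$$\Phi=\left\lceil\frac{c_0\,\nu\Delta\gamma\ln(n+|\mathcal P|)}{\min\{\epsilon,1\}}\right\rceil,\qquad R=\Phi^{60}.$$

An integer $N\in[1,n]$ is a *pocket bound* if, whenever a region is split into two sets joined by fewer than $R$ frame edges, one set has at most $N$ switches. The frame and $N$ are part of the input. Define

$$\Psi=N\Phi,\qquad \lambda=\ln\Psi .$$

TABLE I: Parameters of the algorithm.

| Parameter | Role |
|---|---|
| $\eta=\epsilon/100$, $\ \delta=\min\{\epsilon,1\}/100$ | relative errors |
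| $\Lambda=900\lambda/\ln(1+\eta)$ | additive error |
| $\theta=\Psi^{-300}$ | distortion of probabilities |
| $M=\Phi^3$ | length of sampled lists |
| $U=N\Phi^{61}$ | volume threshold for hubs |
| $\tau=U^2\Phi^5$ | length of random walks |
| $\Gamma=\Phi^{11}$ | weight of a block |
| $Q=\Phi^{25}$, $\ q=\Phi^{-42}$, $\ \rho=qQ$ | number of colors and sampling rates |
| $T=U/\rho=N\Phi^{78}$ | spacing of stations |

## III. Randomized Routing Algorithm

The algorithm has three steps. The first draws a short list of candidate paths for each unit of $x$. The second builds a sparse backbone that can carry any sufficiently light family of detours. The third selects candidates at random and uses detours to relieve overloaded switches.

All graphs and families that we construct have size $((n+|\mathcal P|)\Phi)^{O(1)}$. We choose $c_0$ so large that each quantity $O(\nu\gamma)$, $O(\Delta)$, $O(1/\delta)$ or $O(\log((n+|\mathcal P|)\Phi))$ occurring below is at most $\Phi$. A probability is *negligible* if it is at most $e^{-\Phi}((n+|\mathcal P|)\Phi)^{O(1)}$. The negligible probabilities below sum to less than $\Phi^{-10}$.

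If $X$ is a sum of independent variables in $[0,1]$ with $\mathrm E X\le\mu$, the Chernoff bound gives, for $y>0$ and $s\ge0$,

$$\mathrm P[X\ge(1+y)\mu+s]\le e^{-\mu\min\{y,1\}^2/3}(1+y)^{-s}.\tag{3}$$

We also use five published results. The graphs in them are undirected and have at most $n$ vertices.

**(F1)** [9], [10]. Given capacities and demands, a polynomial algorithm either routes the demands fractionally or finds a cut whose capacity is less than $O(\log n)$ times the demand it separates.

**(F2)** [11], [12]. For a connected graph with polynomially bounded weights and cut function $w$, one can compute in polynomial time a rooted tree of height $O(\log n)$, whose leaves are the vertices, with the following property. Identify each tree edge with the set $S$ of leaves below it. If the demand separated by every tree edge $S$ is at most $w(S)$, then the demand separated by any vertex set $S$ is $O(\log^4n)\,w(S)$.

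**(F3)** [13, Theorem 1 and the remark after it]. If $k$ unit demands can be routed fractionally in a multigraph with congestion one, a randomized polynomial algorithm connects $\Omega(k/\log^{24}(k+1))$ of them by paths with edge congestion at most 14, with high probability.

**(F4)** [14]. If all cuts have weight at least $R$, then at most $n^{2y}$ cuts have weight at most $yR$, for each integer $y\ge1$.

**(F5)** [7], [8, Theorem 2.2]. Consider bad events determined by independent variables. For an event $A$, let $j(A)$ count the bad events sharing a variable with it. Suppose $0<y\le1/2$ and $\mathrm P[A]\le y(1-y)^{j(A)}$ for all bad $A$. Then Moser–Tardos resampling avoids all bad events, and the expected number of resamplings is at most their number. Any event $A$ holds in the output with probability at most $\mathrm P[A](1-y)^{-j(A)}$.

**Lemma 1** *Consider independent random vectors with entries in $\{0\}\cup[1/\Phi,1]$. Let $\mu_r$ be the mean of coordinate $r$ of their sum.*

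*(a) Replace each vector by the uniform distribution on a list of $M$ independent samples of it. Except with negligible probability, every new mean is at most $(1+\delta)\mu_r+\delta$. This remains true conditioned on any one sample.*

*(b) Suppose each vector is uniform on a list of $M$ outcomes, each with at most $\Psi^{300}$ nonzero entries. In expected polynomial time we can select outcomes whose sum is at most $(1+\eta)\mu_r+\Lambda$ in every coordinate. An event determined by $k$ vectors has at most $e^{\theta k}$ times its probability under independent selection.*

*Proof:* For (a), apply (3) to all samples but one, with $y=\delta$ and $s=\delta M-1$.

For (b), take one bad event for each coordinate. Event $r$ depends on $k_r\le M\Phi\mu_r$ vectors, and each vector affects at most $M\Psi^{300}$ events. Put $y=\theta/(2M\Psi^{300})$. An event $A$ determined by $k$ vectors has $(1-y)^{j(A)}\ge e^{-\theta k}$. By (3), event $r$ has probability at most
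$$e^{-\delta^2\mu_r/3}\Psi^{-900}\le ye^{-\theta k_r}.$$
Now apply (F5). ■

### A. Step 1: Candidate Paths

Erase the loops of every leg. This increases no load, and a path now visits $v$ at most $\hat v=\min\{\bar v,\nu\}$ times.

Each switch $v$ is a *resource* $r$ with budget $B_r=b(v)/\hat v$, and a visit consumes $1/\hat v$ of it. For Theorem 2, links and middleboxes are resources too. Their budgets are their capacities divided by $d_{\max}$, and a traversal by $a_i$ consumes $d_i/d_{\max}$. Under the hypotheses of that theorem, every resource has $B_r\ge1$. Any portion of a path consumes an amount in $\{0\}\cup[1/\Phi,1]$ of each resource.

Lay the values $x(p)$, $p\in a_i$, consecutively on $[0,X_i]$ and cut at the integers. This gives $\lceil X_i\rceil$ distributions over paths, called *requests*. The last one is padded with the empty path.

Apply Lemma 1(a), so that each request is uniform on $M$ *candidates*. Except with negligible probability, the mean consumptions now satisfy

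$$\mu_r\le(1+2\delta)B_r.\tag{4}$$

A leg is *long* if it has at least $2T$ links. Form an undirected multigraph $H$ from the frame by adding a separate copy of each long leg of each candidate. The components of $H$ are the regions. Volumes are sums of degrees in $H$, and $\partial X$ is the set of edges of $H$ leaving $X$.

A *site* $z$ is a switch or a pair of opposite two-way links. Let $\deg z$ count the edges of $H$ incident with the switch or lying on the pair. If resource $r$ is located at site $z$, then (4) gives $\deg z\le\Delta+4M\nu B_r$ for a switch. For a link with symmetric capacity it gives $\deg z\le1+4M\gamma B_r$. Thus

$$\deg z\le\Phi^4B_r.\tag{5}$$

Consider a cut of a region with fewer than $R$ edges of $H$. One side has at most $N$ switches. Every long leg meeting this side crosses the cut, so its volume is at most $N(\Delta+2R)\le U$. Hence:

$$\text{a cut of a region with both volumes above }U\text{ has at least }R\text{ edges.}\tag{6}$$

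### B. Step 2: Backbone Construction

This step treats each region containing a long leg separately. Such a region has volume greater than $U$.

For a vertex set $X$, give a half-edge at a vertex of $X$ weight 1 if its edge leaves $X$, and weight $1/U$ otherwise. Let $\pi_X(A)$ be the total weight at $A\subseteq X$. Call $X$ *linked* if the demands $\pi_X(u)\pi_X(u')/\pi_X(X)$, over ordered pairs in $X$, can be routed in $H[X]$ with congestion $\Phi^2$.

Given a partition of the region, an edge between different parts is a *crossing edge*. A part is a *hub* if its volume exceeds $U$, and is *small* otherwise. A *descent* from a small part is a sequence of crossing edges leading from part to part and stopping at the first hub.

**Lemma 2** *In polynomial time we can partition the region into linked sets and give each small part $X$ a list of $|\partial X|\ge1$ descents. Each descent has at most $\Phi$ edges, and each crossing edge lies on at most two descents.*

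*Proof:* We first show that any set $Z$ can be partitioned into linked sets by cutting at most $\pi_Z(Z)/100$ edges. If a current set $X$ is not linked, (F1) splits it into $A$ and $X\setminus A$ across at most $\alpha\min\{\pi_X(A),\pi_X(X\setminus A)\}$ edges, where $\alpha=O(\log n)/\Phi^2$. Charge each half-edge on the side with fewer vertices $\alpha$ times its weight. A half-edge is charged at most $\log_2n$ times, and weights only increase. The total number $F$ of edges cut therefore satisfies
$$F\le\alpha\log_2n\,(\pi_Z(Z)+2F).$$
Since $\alpha\log_2n\le1/200$, the claim follows.

Start with the partition into singletons. For a union $Z$ of small parts, put $\sigma(Z)=\sum_{X\subseteq Z}|\partial X|$, and let $e(Z)$ count the crossing edges inside $Z$. The region is connected, so each small part has $|\partial X|\ge1\ge\operatorname{vol}(X)/U$. Thus $\pi_Z(Z)\le2\sigma(Z)$.

Whenever we encounter a union $Z$ with $e(Z)>\sigma(Z)/50$, we repartition it by the claim and restart the layering below. This reduces the number of crossing edges, so there are polynomially many restarts.

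Let $Z_1$ be the union of all small parts. Layer $j$ consists of the parts $X\subseteq Z_j$ for which at least three quarters of $\partial X$ leaves $Z_j$. Call those edges the *down edges* of $X$. Let $Z_{j+1}$ be the union of the other parts of $Z_j$. If there is no restart, then
$$\sigma(Z_{j+1})\le8e(Z_j)\le\sigma(Z_j)/2.$$
So there are at most $\Phi$ layers. Down edges lead to hubs or to lower layers.

Place $|\partial X|$ tokens at each small part $X$, and process the layers from the highest down. Inductively, $X$ receives at most two tokens on each edge that is not one of its down edges. It then holds at most $\frac32|\partial X|$ tokens, and can forward them with at most two per down edge. The trajectories of the tokens are the descents. ■

In particular, a hub exists. We give each hub a single, empty descent. The next lemma uses the shortening idea of Kolman and Scheideler [15].

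**Lemma 3** *In a linked set $X$, we can sample for each $u$ a walk $P_u$ in $H[X]$ with at most $4\tau$ edges, from $u$ to a vertex distributed proportionally to $\pi_X$. Every edge $f$ satisfies $\sum_u\pi_X(u)\,\mathrm P[f\in P_u]\le3\Phi^2$.*

*Proof:* Consider the lazy walk on $X$ that picks a uniform incident edge of $H$ and stays put if that edge leaves $X$. Its stationary law $\varpi$ is proportional to degree. Since $X$ is linked and $\pi_X(u)\ge\deg(u)/U$, its conductance is $\Omega(1/(U\Phi^2))$.

A lazy reversible chain with conductance $\phi$ has all its $t$-step probabilities at least half the stationary ones once $t\ge O(\phi^{-2}\log(2/\varpi_{\min}))$ [16]. This holds here for $t=\tau$.

A *bridge* from $u$ chooses a target from $\varpi$ and follows the $\tau$-step walk conditioned to end there. Its law is at most twice that of the unconditioned walk. Starting mass $\deg u$ of bridges at every $u$ therefore gives congestion at most $2\tau$.

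Take the flow that certifies that $X$ is linked. On each flow path with more than $2\tau$ edges, choose uniformly one of the first $\tau$ edges and one of the last $\tau$ edges. Replace the portion between them by two bridges with a common target. The bridge mass starting at $u$ is at most $\Phi^2\deg(u)/\tau$, so congestion rises by at most $2\Phi^2$. Let $P_u$ be a random path of the resulting flow out of $u$. ■

A *transit* from $u$ to $u'$ follows $P_u$ and then the reverse of $P_{u'}$, coupled to have the same endpoint. Lemma 3 implies:

$$\begin{gathered}\text{if the expected number of transit ends at each }u\text{ is at most }y\pi_X(u),\\\text{each edge lies on at most }3y\Phi^2\text{ transits in expectation.}\end{gathered}\tag{7}$$

*The hub graph.* For a crossing edge between $X$ and $X'$, independent uniform descents from these parts give a random pair of hubs. Summing these distributions over all crossing edges gives a weighted graph on the hubs. For a set $S$ of hubs, let $p_S(X)$ be the fraction of descents from $X$ ending in $S$. The cut function is

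$$w(S)=\sum_{XX'}\big[p_S(X)(1-p_S(X'))+p_S(X')(1-p_S(X))\big].$$

Each term is at least $|p_S(X)-p_S(X')|$. If $S$ is nonempty and proper, each level set $\{p_S>y\}$, $0<y<1$, contains a hub and omits a hub. Integrating (6) over $y$ gives

$$w(S)\ge R.\tag{8}$$

Call a crossing edge *$S$-active* if its term is positive. Such a term equals 1 unless one of the two parts, say $X$, has $0<p_S(X)<1$. In that case it is at least $1/|\partial X|\ge1/U$. Therefore

$$\text{at most }Uw(S)\text{ edges are }S\text{-active.}\tag{9}$$

Let $\mathcal T$ be the tree of (F2) for the hub graph, with unary nodes suppressed.

*Blocks.* In each hub $W$, take a closed walk that traverses every internal edge once in each direction. List the half-edges at the tails of its steps in order. Insert each boundary half-edge just before an internal half-edge at the same vertex. If $W$ is a single vertex, use any order.

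Cut this list into consecutive *blocks* of weight between $\Gamma$ and $3\Gamma$. If $\pi_W(W)<\Gamma$, use a single block. The vertices and internal edges represented in a block form a connected graph, its *spine*. A spine has at most $3\Gamma U$ edges, and a site $z$ lies in at most $2\deg z$ spines.

*Wires and ramps.* We define two kinds of independent random objects. In both, a descent is turned into a walk in $H$ by taking transits through the small parts.

- For each crossing edge and each of $Q$ colors, create a *wire* of that color with probability $q$. It extends the edge in both directions along independent uniform descents. The half-edges at which its two ends enter hubs are its *ports*.
- Divide each long leg into windows of $T$ consecutive edges, ignoring a final shorter remainder. Choose a uniform edge in each window, and call its tail a *station*. The *ramp* of the station follows a uniform descent and has its port where it enters a hub. If the station is already in a hub, the port is the tail half-edge of the chosen edge.

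Each object also includes the spines of the blocks containing its ports. The *hub of a station* is the hub reached by its ramp. Put

$$\ell(z)=(1+\eta)(2\Phi^{-5}\deg z+\delta)+\Lambda.$$

**Lemma 4** *Except with negligible probability, we can choose the objects so that the following holds. Take any family of pairs of stations in the region such that each station is in at most two pairs, and each edge $S$ of $\mathcal T$ separates the hubs of at most $\Phi^{-48}w(S)$ pairs. Then we can connect all pairs by walks in $H$, with each site $z$ on at most $15\ell(z)$ walks. This takes expected polynomial time and fails with negligible probability.*

*Proof:* We first bound the expected loads. The expected number of descents taken from a small part $X$ is at most $\rho|\partial X|+U/T\le2\rho|\partial X|$. Each descent is thus used at most $2\rho$ times in expectation, and each crossing edge at most $5\rho$ times.

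A half-edge defines a station with probability at most $1/T=\rho/U$. Hence a vertex $u$ of a small part $X$ has at most $6\rho\pi_X(u)$ expected transit ends. By (7), an edge inside $X$ lies on at most $18\rho\Phi^2$ transits in expectation. Likewise, each block has at most $18\rho\Gamma$ expected ports. The expected number of objects containing $z$ is therefore at most
$$(18\rho\Phi^2+36\rho\Gamma)\deg z\le\Phi^{-5}\deg z.$$

Represent an object by the indicator vector of its sites and of the blocks containing its ports. It has at most $2\Phi$ transits and two spines, so this vector has at most $\Psi^{300}$ nonzero entries. Apply Lemma 1(a) and then 1(b). Each site $z$ lies in at most $\ell(z)$ selected objects. Each block has at most $2(1+\eta+\Lambda)\le\Phi^3$ ports.

Next we bound the cuts of the wires. Under independent sampling, the number of wires of one color separated by $S$ is a sum of independent indicators with mean $qw(S)$. By (9), it depends on at most $Uw(S)$ objects. Drawing lists and then selecting uniformly reproduces this law. By the Chernoff lower tail and Lemma 1(b), the probability that the selected number is below $qw(S)/2$ is at most
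$$\exp(-qw(S)/8+\theta Uw(S))\le\exp(-qw(S)/10).$$
By (8) and (F4), the sum over all colors and cuts is at most $Q\sum_{y\ge1}n^{2y+2}e^{-yqR/10}$, which is negligible. We may thus assume that every color has at least $qw(S)/2$ wires across every cut $S$.

Now take a family of pairs as in the statement. By (F2), every set $S$ of hubs separates at most $\Phi^{-44}w(S)\le qw(S)/(2\Phi)$ pairs. By (F1), any subfamily can be routed fractionally with congestion one on the wires of any single color.

Pairs whose stations have the same hub need no wires. For the others, process the colors in turn. By (F3), repeated to amplify its success probability, each color connects at least a $\Phi^{-24}$ fraction of the remaining pairs. After $Q=\Phi^{25}$ colors none remains. Each wire serves at most 14 pairs and each ramp at most two.

It remains to join consecutive ports inside hubs. Ports in the same block are joined along its spine. Otherwise, choose a half-edge in each of the two blocks proportionally to weight. Reach these half-edges along the spines, and join their vertices by a transit.

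A block has at most $14\Phi^3$ such connection ends. By (7), an edge lies on at most $42\Phi^5/\Gamma\le\Phi^{-5}$ of these transits in expectation. Apply both parts of Lemma 1 again, so that at most $\ell(z)$ selected transits use an edge at site $z$. The objects account for at most $14\ell(z)$ further walks through $z$. ■

### C. Step 3: Randomization and Repair

Fix the objects in all regions, and let $\mathcal T$ now denote the forest of their trees.

An *arc* is the portion of a long leg between consecutive stations. It has fewer than $2T$ edges, and distinct arcs are edge-disjoint in $H$. We attribute to an arc its links and all its switch visits except the first. The consumption of a candidate by its arcs is *inner*, and the rest is *outer*. Write $\mu_r=\mu_r^{\rm in}+\mu_r^{\rm out}$.

The outer consumption of a candidate involves $O(\nu T)$ resources. We can therefore apply Lemma 1(b) to it and select one candidate per request so that

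$$\text{the outer consumption of }r\text{ is at most }(1+\eta)\mu_r^{\rm out}+\Lambda.\tag{10}$$

Call $r$ *overloaded* if its inner consumption exceeds $(1+\eta)\mu_r^{\rm in}+\Lambda$. Call it *light* if $\mu_r^{\rm in}\le\Phi^3$.

The inner consumption of $r$ depends on at most $M\Phi\mu_r^{\rm in}$ requests, which is at most $\Phi^7$ when $r$ is light. By (3) and Lemma 1(b), $r$ is overloaded with probability at most $\exp(-\delta^2\mu_r^{\rm in}/4)$. Except with negligible probability, only light resources are overloaded.

For a resource $r$, consider all arcs that use it, whether selected or not. Let $E(r)$ be the edge set of the smallest subtree of $\mathcal T$ containing the hubs of their end stations. For a tree edge $S$, let $\mathcal C(S)$ be the set of light resources $r$ with $S\in E(r)$.

Many resources in $\mathcal C(S)$ can be overloaded together, because long paths correlate their loads. The next lemma shows that few requests are responsible for all these overloads.

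**Lemma 5** *Except with negligible probability, we can find for each tree edge $S$ a set $A_S$ of at most $\Phi^{-51}w(S)$ requests whose removal leaves no resource of $\mathcal C(S)$ overloaded.*

*Proof:* We first bound $|\mathcal C(S)|$. Let $r\in\mathcal C(S)$. We claim that some arc using $r$ contains an $S$-active edge, or meets a small part incident with one. Otherwise $p_S$ is constant along each of these arcs, with value 0 or 1. The arcs share a switch, so the value is the same for all. Their stations would then have all their hubs on one side of $S$, a contradiction.

At most $U$ arcs meet a small part. By (9), there are at most $3U^2w(S)$ arcs of the kind just described. Each uses at most $4T$ resources, so
$$|\mathcal C(S)|\le12TU^2w(S)\le\Psi^{201}w(S).$$

Build $A_S$ greedily. While the requests outside $A_S$ overload some $r\in\mathcal C(S)$, add all requests whose selected arcs use $r$. Each step adds at most $\Phi^7$ requests and uses a new resource.

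Put $k=\lfloor\Phi^{-58}w(S)\rfloor$, which is at least $\Phi^2$ by (8). Suppose there are $k$ steps, with resource set $J$. Let $Y_J$ be the sum, over requests, of the largest inner consumption by that request of a resource in $J$. The $k$ overloads are caused by disjoint sets of requests, so
$$Y_J\ge(1+\eta)\sum_{r\in J}\mu_r^{\rm in}+k\Lambda.$$

For fixed $J$ and independent selection, $Y_J$ is a sum of independent variables in $[0,1]$ with mean at most $\sum_{r\in J}\mu_r^{\rm in}$. By (3), the displayed event has probability at most $\Psi^{-900k}$. It depends on at most $k\Phi^7$ requests, so our selection raises this probability by a factor of at most $2^k$.

There are at most $(e|\mathcal C(S)|/k)^k\le\Psi^{260k}$ choices of $J$. The probability of reaching $k$ steps is therefore negligible. ■

A *detour* is a pair of stations on a selected leg. It removes all arcs between them. Removing every offending arc by its own detour could overload the backbone. Instead, we use one detour per leg for each set $A_S$, and postpone any repair near a tree edge that is already heavily used.

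**Lemma 6** *Suppose only light resources are overloaded and the sets $A_S$ of Lemma 5 are given. In polynomial time we can choose detours that satisfy the hypotheses of Lemma 4 and leave no resource overloaded by the surviving arcs.*

*Proof:* First replace each selected arc whose two stations have the same hub by a detour. These detours cross no tree edge. They remove all inner consumption of resources with $E(r)=\varnothing$.

We now work in phases. Each begins with a set $\mathcal S$ of tree edges satisfying the invariant

$$E(r)\cap\mathcal S\ne\varnothing\quad\text{for every overloaded }r.\tag{11}$$

Initially $\mathcal S$ contains all tree edges. At the start of a phase, give every tree edge a counter equal to zero. Edge $S'$ becomes *saturated* when its counter is at least $2\Phi^{-49}w(S')$.

Process in turn each $S\in\mathcal S$, each request in $A_S$, and each leg of its selected candidate. A surviving arc of this leg is *eligible* if it uses some $r\in\mathcal C(S)$ for which $E(r)$ currently has no saturated edge. If there are eligible arcs, do the following.

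1. Create one detour from the start of the first eligible arc to the end of the last.
2. Discard earlier detours between these stations.
3. Add one to the counters on the tree path between the hubs of the two stations.

The first and last eligible arcs had survived, so no earlier detour partly overlaps the new one. Thus each station is an end of at most two detours.

The two hubs lie in subtrees $E(r)$ and $E(r')$ that both contain $S$ and have no saturated edge. Hence the tree path has no saturated edge either. By (8), the counter of $S'$ never exceeds $2\Phi^{-49}w(S')+1\le3\Phi^{-49}w(S')$.

Let $\mathcal S'$ be the set of saturated edges at the end of the phase. Suppose $r$ is still overloaded, and take $S\in E(r)\cap\mathcal S$. If $E(r)$ missed $\mathcal S'$, then every arc of a request in $A_S$ that uses $r$ would have been removed. This contradicts the choice of $A_S$. So (11) holds for $\mathcal S'$, with which we start the next phase.

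A request has at most $\Phi$ legs, and a tree path has at most $\Phi$ edges. The counters therefore sum to at most $\Phi^{-49}\sum_{S\in\mathcal S}w(S)$, which gives
$$\sum_{S\in\mathcal S'}w(S)\le\frac12\sum_{S\in\mathcal S}w(S).$$
After at most $\Phi/3$ phases the set is empty, and by (11) no resource is overloaded. Summing the counters over the phases shows that each tree edge $S$ separates at most $\Phi^{-48}w(S)$ detours. ■

We realize the detours by Lemma 4 and erase the loops of each leg. The complete procedure is Algorithm 1 below.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $x$ be feasible for (2), with $b(v)\ge\bar v$ for all $v$. Let $0<\epsilon\le\ln n$, and let a frame with pocket bound $N$ be given. In expected time polynomial in the input size and $1/\epsilon$, Algorithm 1 returns a family of reroutings of paths in the support of $x$ such that:*

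- *every switch $v$ always holds at most*
$$(1+\epsilon)b(v)+\frac{C\bar v\lambda}{\ln(1+\epsilon)}$$
*rules;*
- *commodity $a_i$ always has $\lfloor X_i\rfloor$ or $\lceil X_i\rceil$ paths, counted with multiplicity;*
- *the expected number of reroutings of each $p\in\mathcal P$ is at least $(1-1/\Phi)x(p)$.*

*In particular, for $\epsilon\le1$, memory is exceeded by a factor of at most $1+2\epsilon$ wherever $b(v)\ge2C\bar v\lambda/\epsilon^2$.*

*Proof:* Suppose none of the negligible events occurs. If resource $r$ is located at site $z$, then (5) gives
$$\ell(z)\le2\delta(1+\eta)B_r+\Lambda\le4\eta B_r+\Lambda.$$
After loop erasure, each detour through $z$ adds at most one to the consumption of $r$. Resources without a site are not used by detours. Combining (4), (10), Lemma 4 and Lemma 6, the total consumption of $r$ is at most

$$(1+\eta)(1+2\delta)B_r+2\Lambda+15(4\eta B_r+\Lambda)\le(1+\epsilon)B_r+17\Lambda.\tag{12}$$

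Multiplying by $\hat v$ and using $\ln(1+\eta)\ge\ln(1+\epsilon)/100$ gives the memory bound. We check (12) and repeat the run if it fails, so the bound always holds. The expected number of runs is less than two. The path counts follow from the definition of requests.

For the last claim, fix a request and a position in its list. Conditioned on that position containing $p$, (4) fails with negligible probability by Lemma 1(a). Given the lists and the objects, Lemma 1(b) bounds the probability that the position is not selected by $e^\theta(1-1/M)$. Given any lists satisfying (4), all later failures have negligible probability.

Thus, conditioned on containing $p$, the position is selected in a successful run with probability at least $(1-1/\Phi)/M$. Sum over positions and requests. Conditioning on the success of the run can only increase the resulting lower bound. ■

For the frame with no edges, $N=1$, no path is altered, and $\nu$ is the largest number of node visits of a path. If $|\mathcal P|\le2^n$ and $\epsilon\ge1/n$, then $\lambda=O(\log n)$. Theorem 1 thus recovers the threshold (1), up to a constant factor, in every directed network.

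**Theorem 2** *Suppose additionally that opposite links have equal capacities, that $d_{\max}/d_{\min}\le\gamma$, and that all link and middlebox capacities are at least $Bd_{\max}$ for some $B\ge1$. Use this $\gamma$ in the definitions of $\Phi$, $N$ and $\lambda$, and put*
$$\kappa=1+\epsilon+\frac{C\lambda}{B\ln(1+\epsilon)}.$$
*Then Theorem 1 holds, with running time also polynomial in $\gamma$. Sending $d_i/\kappa$ along each returned path of $a_i$:*

- *always satisfies all link and middlebox capacities;*
- *gives $a_i$ a flow of at least $\lfloor D\rfloor d_i/\kappa$ always, and at least $(1-1/\Phi)Dd_i/\kappa$ in expectation.*

*Proof:* Here $c(p)=d_i$ for $p\in a_i$. So (2) bounds the mean consumption of each link and middlebox by its budget, and gives $X_i\ge D$. The preceding analysis applies with these resources included. Since $B_r\ge B$ for them, (12) is at most $\kappa B_r$. The flow bounds follow from the last two items of Theorem 1. ■

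**Algorithm 1: Randomized Routing with Detours**

*Input:* a solution $x$ of (2), a frame, a pocket bound $N$, and $\epsilon$.

1. Split $x$ into requests, sample their candidates, and form $H$.
2. Compute the hubs and the forest $\mathcal T$. Select the wires, stations and ramps.
3. Select candidates satisfying (10). Compute the sets $A_S$, choose detours by Lemma 6, and realize them by Lemma 4. Erase loops in each leg. If a subroutine or the bound (12) fails, return to step 1.

## IV. Evaluation

The constants above are too large for a meaningful simulation, so we evaluate the guarantee analytically.

### A. Networks with Small Pockets

**Corollary 1** *Suppose all links between switches are two-way, $|\mathcal P|\le n^{O(1)}$, and each path visits at most $\log^{O(1)}n$ middleboxes. Suppose there is a frame of degree $\log^{O(1)}n$ in which every set $S$ of at most half the switches has at least $|S|^\beta$ boundary edges, for a fixed $\beta>0$. Then the memory violation factor can be made at most:*

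- *$1+\epsilon$, if $\log^{-O(1)}n\le\epsilon\le1$ and $b(v)\ge C'\bar v\log\log n/\epsilon^2$ for all $v$;*
- *$O(\log\log n/\log\log\log n)$, for any capacities $b(v)\ge\bar v$.*

*The constants depend only on $\beta$ and the exponents in the hypotheses. Under the assumptions of Theorem 2 with $\gamma\le\log^{O(1)}n$, one can also take $\kappa=O(\log\log n/\log\log\log n)$ in the second case.*

*Proof:* The frame is connected, $\Phi$ is polylogarithmic, and $\min\{n,\lceil R^{1/\beta}\rceil\}$ is a pocket bound. Hence $\lambda=O(\log\log n)$. Apply the theorems with $\epsilon/2$ for the first claim and with $\epsilon=\sqrt{\log\log n}$ for the others. ■

The hypothesis holds for grids and tori with equal side lengths in every fixed dimension at least two, and for bounded-degree expanders. Adding further two-way links preserves it. The capacities $b(v)$ may vary arbitrarily from switch to switch.

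### B. Lower Bounds

The following example adapts Hoffman's tree set system from discrepancy theory; see [17].

**Theorem 3** *Fix $0<\epsilon<1$ and let $n$ be large.*

*(a) For every $N$ with $(\ln n)^{121}\le N\le n$, there is a two-way network on $\Theta(n)$ nodes with a connected frame, $\Delta=4$, $\nu=3$, $\bar v\le2$ and pocket bound $N$. All switches have memory $h=\lfloor\log_2N\rfloor-2$, and (2) is feasible with $D=1$. Yet every routing that serves all commodities puts at least $2h-2$ rules on some switch.*

*(b) There is an instance on a square grid with $\Theta(n)$ switches and memory $h=\Theta(\log n)$ for which (2) is feasible with $D=1$, and the same conclusion holds for routings restricted to $\mathcal P$.*

*Proof:* Take a line of switches $1,\dots,2^h-1$, and regard their numbers as the keys of a complete binary search tree. For each nonleaf key $u$, let $[l,r]$ be the interval of keys in its subtree. Create a unit demand from $u$ to a new switch attached to $u$. It requires one function of its own, offered by exactly two middleboxes, attached to $l$ and $r$. Make link and middlebox capacities large.

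Let $\mathcal P$ contain the two shortest admissible paths of each commodity, and give each the value $1/2$. A switch on the line receives fractional load one from each proper ancestor, and two from its own commodity if it is not a leaf. All loads are at most $h$.

Any admissible walk for $u$ visits every switch of $[l,u]$ twice or every switch of $[u,r]$ twice. Start at the root and repeatedly enter a child whose subtree is covered in this way. The leaf reached holds at least $2(h-1)$ rules.

For (a), join switch 1 by a single two-way link to a corner of a square grid with $\Theta(n)$ switches. Use all links between switches as the frame. The preceding argument is unaffected. A set of $s$ grid vertices, at most half of them, has at least $\sqrt s$ boundary edges in the grid. So a cut with fewer than $R$ edges has a side with at most $R^2+2^{h+1}$ switches. This is at most $N$, because $R=O(\log^{60}n)$.

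For (b), place the line in a row of the grid and the destinations in an adjacent row. Take $2^h$ within a factor of two of the side length. ■

In (a), $h=\Theta(\lambda)$ and $2h-2>(1+\epsilon)h$. For fixed $\epsilon<1$, the threshold $\Theta(\lambda)$ is therefore optimal throughout the stated range of $N$, from polylogarithmic to linear. In particular, two-way links alone do not remove $\log n$.

Part (b) concerns a network covered by Corollary 1. It shows that leaving the given path set is essential.

## V. Related Work

The closest work is [1], which extends the forwarding table model and rounding method of Cohen, Lewin-Eytan, Naor and Raz [2] to middleboxes. Both descend from Raghavan and Thompson [3].

For paths of length $L$, the local lemma gives bounds in terms of $\log L$ [4], [5]. Making a fractional solution sparse before applying the local lemma, as in Lemma 1, goes back to [4]. The recent proof of the Komlós conjecture [6] gives rounding error $O(\sqrt L)$ for incidence matrices with $L$ ones per column. These methods select among given paths, so they are subject to Theorem 3(b). Martens and Skutella [18] proved an earlier lower bound for path-selecting algorithms. In expanders, one can first shorten the paths [15] and then use the local lemma, but no such shortening is possible in a grid.

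For edge capacities, congestion minimization is hard to approximate within $\Omega(\log n/\log\log n)$ in directed graphs [19] and $\Omega(\log\log n/\log\log\log n)$ in undirected graphs [20], under standard complexity assumptions. Rao and Zhou [21] (for graphs with a large minimum cut), Andrews [22], Chuzhoy [13], and Chalermsook, Chuzhoy, Ene and Li [23] obtain small edge congestion in undirected graphs while losing a polylogarithmic factor in routed demand. Theorem 1 instead concerns node capacities, keeps the number of paths of every commodity up to rounding, and allows a violation factor close to one.

Our backbone borrows several ideas from this literature.

- Splitting edges into colors comes from [14] and [21]. Andrews [22] combined it with contraction and the local lemma.
- Improving a partition by well-linked decomposition follows [13]. Related decompositions appear in [23].
- Grouping terminals into connected sets appears in [24].
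- Giving extra weight to boundary edges follows hierarchical decompositions [11], [12] and boundary-linked expander decompositions [25].

To our knowledge, the repair argument of Lemmas 5 and 6 and the resulting memory threshold in terms of pocket size are new.

## VI. Conclusion

Consider two-way networks with polylogarithmic degrees and chain lengths and polynomially many input paths, and allow paths to be altered between middleboxes. For fixed $\epsilon<1$ and bounded $\bar v$, the switch memory needed to round service chain routings with violation $1+\epsilon$ has worst-case order $\log N$, for pocket bounds $N\ge(\ln n)^{121}$. It is doubly logarithmic in $n$ when pockets are polylogarithmic. The proof shows that few requests cause all the overloads near any one cut, and removes these overloads through a sparse backbone. It remains open whether the constants can be made practical, and whether Theorem 2 holds without its restrictions on demands.

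## References

[1] A. Gushchin, A. Walid and A. Tang. Enabling service function chaining through routing optimization in software defined networks. In *Proc. Allerton*, 2015.

[2] R. Cohen, L. Lewin-Eytan, J. Naor and D. Raz. On the effect of forwarding table size on SDN network utilization. In *Proc. IEEE INFOCOM*, 2014.

[3] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 1987.

[4] T. Leighton, C.-J. Lu, S. Rao and A. Srinivasan. New algorithmic aspects of the local lemma with applications to routing and partitioning. *SIAM J. Comput.*, 2001.

[5] D. G. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. *J. ACM*, 2019.

[6] S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[7] R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 2010.

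[8] B. Haeupler, B. Saha and A. Srinivasan. New constructive aspects of the Lovász local lemma. *J. ACM*, 2011. arXiv:1001.1231.

[9] N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

[10] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM J. Comput.*, 1998.

[11] M. Bienkowski, M. Korzeniowski and H. Räcke. A practical algorithm for constructing oblivious routing schemes. In *Proc. SPAA*, 2003.

[12] C. Harrelson, K. Hildrum and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *Proc. SPAA*, 2003.

[13] J. Chuzhoy. Routing in undirected graphs with constant congestion. In *Proc. STOC*, 2012. arXiv:1107.2554.

[14] D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 1999.

[15] P. Kolman and C. Scheideler. Improved bounds for the unsplittable flow problem. In *Proc. SODA*, 2002.

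[16] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.

[17] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[18] M. Martens and M. Skutella. Flows on few paths: algorithms and lower bounds. *Networks*, 2006.

[19] J. Chuzhoy, V. Guruswami, S. Khanna and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proc. STOC*, 2007.

[20] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 2010.

[21] S. Rao and S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM J. Comput.*, 2010.

[22] M. Andrews. Approximation algorithms for the edge-disjoint paths problem via Räcke decompositions. In *Proc. FOCS*, 2010.

[23] P. Chalermsook, J. Chuzhoy, A. Ene and S. Li. Approximation algorithms and hardness of integral concurrent flow. In *Proc. STOC*, 2012.

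[24] C. Chekuri, S. Khanna and F. B. Shepherd. The all-or-nothing multicommodity flow problem. In *Proc. STOC*, 2004.

[25] G. Goranci, H. Räcke, T. Saranurak and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *Proc. SODA*, 2021.
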